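# The Spatial Adaptivity of Selected Kernel Basis Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid Adaptive Splines and other sparse kernel methods use the responses to select a subset of the kernel basis functions centered at the data. We determine how much spatial adaptivity such a selection can deliver when the eigenvalues of the kernel decay regularly like $\exp(-\omega^\beta)$ in the frequency $\omega$. The domain is a torus or sphere of dimension $d$, and the design is random with density bounded above and below. Take a Besov class with $1\le p\le2$ on which linear and wavelet approximation by $N$ terms have errors $N^{-\alpha/d}$ and $N^{-s/d}$. For $N$ below a stated power of the sample size, the best $N$ basis functions have worst-case error $N^{-r/d}$, up to logarithms. With a fixed bandwidth, $r=\alpha$ if $\beta\ge1$ and $r=\min\{\alpha/\beta,\ \beta\alpha+(1-\beta)s\}$ if $\beta<1$. With the best common bandwidth in $(0,1]$, $r=\min\{s,(1+1/\beta)\alpha\}$. The coefficients and the selection rule are unrestricted. For $s\ge d/p$ we obtain the corresponding estimation rates, with each basis function charged one degree of freedom. For the tuned Gaussian kernel on a torus with $d\ge2$, allowing centers off the data raises the exponent from $\min\{s,3\alpha/2\}$ to $\min\{s,2\alpha\}$.

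**Key words and phrases:** Spatial adaptivity, reproducing kernels, subset selection, Gaussian kernel, Besov classes, smoothing on the sphere.

## 1 Introduction

A penalized least squares estimate in a reproducing kernel space is a combination of $n$ basis functions $R(\cdot,x_i)$, one for each observation. The Hybrid Adaptive Spline (HAS) procedure of Luo and Wahba (1995) keeps a subset of them, chosen by looking at the responses. Its authors argued that this differs from taking a representative subset, and their simulations showed spatial adaptivity comparable to that of wavelets. They also noted that the procedure applies to other reproducing kernels, and they raised the question of which kernel to use on the sphere. The same device underlies orthogonal least squares for radial basis networks (Chen, Cowan and Grant (1991)), the relevance vector machine (Tipping (2001)) and kernel matching pursuit (Vincent and Bengio (2002)). These are commonly run with a Gaussian kernel and one tuned bandwidth.

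For which kernels does selection produce spatial adaptivity, and how much? The lower bounds of Donoho and Johnstone (1998) for linear estimates do not apply, because selection is nonlinear. On the positive side, DeVore and Ron (2010) obtained wavelet rates for surface splines with free centers. Hangelbroek and Ron (2010) obtained them for Gaussians whose widths vary from term to term. For a common width, Mhaskar (2004) proved converse theorems in terms of the separation of the centers. Belkin (2018) limited what smooth kernels can approximate with bounded norm, and Erdélyi (2006) proved separation-free Bernstein inequalities for Gaussians on the line.

The obstacle in several dimensions is that a selection rule may pick tightly clustered or nearly collinear centers and give them enormous coefficients. Indeed, isotropic Bernstein inequalities fail for Gaussian centers on a short segment (Preprint (2026)).

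In this paper we find the exact exponents for kernels with regular stretched exponential spectral decay, on a torus or sphere with a random design. Roughly, a feature of width $1/L$ costs $\min\{L,(hL)^\beta\}^d$ basis functions of bandwidth $h\ge 1/L$, while a smooth background costs $h^{-d}$. For the Besov classes defined below, and up to logarithms, this has three consequences.

First, no fixed kernel of this type attains the wavelet rate on any class with $p<2$. If $\beta\ge1$, the responses are of essentially no use in choosing the subset, whatever the target function. Second, tuning one global bandwidth restores the wavelet rate on all classes with $1\le p\le 2$ and $s\ge d/p$ if and only if $\beta\le1$. The Poisson kernel passes this test and the Gaussian kernel fails it. Third, on a torus with $d\ge2$ the Gaussian kernel passes, up to a factor $N^{o(1)}$, once its centers may leave the data. As far as we know, these exponents and this gap are new.

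The main tool is that *every* $N$-point subset of a random sample admits polynomial interpolation of degree $O(N^{1/d})$ with controlled norm. Section 2 contains the approximation theory, Section 3 applies it to noisy data, and Section 4 treats free centers.

## 2 Selected kernel basis functions

### 2.1 Kernels on the torus and the sphere

Let $\mathcal M$ be the torus $(\mathbb R/2\pi\mathbb Z)^d$ or the unit sphere $S^d$, with geodesic distance and total volume one. The design $X=\{x_1,\dots,x_n\}$ is an i.i.d. sample from a density bounded away from zero and infinity. Write $\|g\|_n^2=n^{-1}\sum_i g(x_i)^2$.

Let $\phi_0=1,\phi_1,\dots$ be real orthonormal eigenfunctions of $A=(-\Delta)^{1/2}$, with eigenvalues, or frequencies, $\omega_j$. Let $\Pi_L$ be the span of those with $\omega_j\le L$, and let $P_L$ be the projection on it. For $0<h\le1$ and a finite set $T$, put
$$R_h(x,t)=\sum_j m(h\omega_j)\phi_j(x)\phi_j(t),\qquad V(h,T)=\operatorname{span}\{R_h(\cdot,t):t\in T\}.$$
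We also write $R_h$ for the operator $m(hA)$, and $\|\cdot\|_R$ for the reproducing kernel norm.

Throughout, the kernel has *order* $\beta>0$. By this we mean that $0<m\le m(0)=1$, that $m(x)\le C\exp(-cx^\beta)$, and that $m$ extends to a zero-free analytic function on some sector $|\arg z|<\theta_0$, where $|\log|m(z)||\le C(1+|z|^\beta)$. The basic example is $\exp(-x^\beta)$. The Gaussian (heat) kernel has $m(x)=\exp(-x^2/2)$, and the Poisson kernel has $m(x)=\exp(-x)$.

Let $\mathcal B$ be the unit ball of the Besov space $B^s_{p,\infty}(\mathcal M)$, where
$$1\le p\le2,\qquad \delta=1/p-1/2,\qquad \alpha=s-d\delta>0.$$
On $\mathcal B$, linear approximation has $L_2$ error of order $N^{-\alpha/d}$, and best $N$-term wavelet approximation has error of order $N^{-s/d}$.

Positive constants $c,C$ depend only on the fixed parameters, and $n$ is large. We write $a\preceq b$ for $a\le(\log n)^Cb$, and $\epsilon_n$ for any quantity of the form $C\exp(-c\log^2n)$.

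We use the following standard facts. For (F1), (F2) and (F5) see Schmeisser and Triebel (1987), Narcowich, Petrushev and Ward (2006), and Dai and Xu (2013). Here $L\ge1$.

**(F1)** $\dim\Pi_L\asymp L^d$ and $\Pi_L\Pi_{L'}\subset\Pi_{L+L'}$. The sum of $\phi_j(x)^2$ over an eigenspace is constant in $x$. Consequently $R_h(x,x)\le Ch^{-d}$ and
$$\tau_h(L):=\sum_{\omega_j>L}m(h\omega_j)\le Ch^{-d}e^{-c(hL)^\beta},\qquad \|F-P_LF\|_\infty^2\le\tau_h(L)\|F\|_R^2. \tag{1}$$

**(F2)** Every $g\in\Pi_L$ has Lipschitz constant at most $L\|g\|_\infty$. For $1/L$-separated points $z_i$, we have $\sum_i|g(z_i)|^p\le CL^d\|g\|_p^p$. In particular $\|g\|_2\le CL^{d\delta}\|g\|_p$.

**(F3)** For nonzero $g\in\Pi_L$, the set $\{|g|\le\eta\|g\|_\infty\}$ has volume at most $C\eta^{c/L}$. On the circle this is the Remez inequality; see Nazarov (1994). The torus follows by changing one coordinate at a time from a maximizer, and the sphere follows by using spherical coordinates.

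**(F4)** Say that an even function $G$ has *range* $\rho$ if it is the Fourier transform of a finite measure on $[-\rho,\rho]$. Then $G(A)$ enlarges supports by at most $\rho$ (Cheeger, Gromov and Taylor (1982)).

**(F5)** Every $f\in\mathcal B$ is a sum $\sum_{L=1,2,4,\dots}f_L$ with $\|f_L\|_p\le CL^{-s}$. Here $f_1\in\Pi_2$, and the other $f_L$ have frequencies in $[L/2,2L]$. Conversely, for a fixed integer $k>s/2$, the Besov norm of $g$ is at most $CL^s(\|g\|_p+L^{-2k}\|\Delta^kg\|_p)$.

### 2.2 Rates of approximation

In the *fixed* case $h=1$; any other fixed value can be absorbed into $m$. In the *tuned* case $h$ may be any number in $(0,1]$. Let $E_N(f)$ be the infimum of $\|f-u\|_2$ over $u\in V(h,T)$, over the permitted $h$, and over all $T\subset X$ with $|T|\le N$. Define
$$r=\begin{cases}\alpha,&\text{fixed},\ \beta\ge1,\\ \min\{\alpha/\beta,\ \beta\alpha+(1-\beta)s\},&\text{fixed},\ \beta<1,\\ \min\{s,\ (1+1/\beta)\alpha\},&\text{tuned}.\end{cases} \tag{2}$$
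Both theorems below hold on an event $\mathcal E_n$, defined in Section 2.3, which depends only on $X$ and has probability tending to one.

**Theorem 2.2.1** Fix $0<a<\alpha/r$. On $\mathcal E_n$, for $2\le N\le n^a$,
$$N^{-r/d}\preceq\sup_{f\in\mathcal B}E_N(f)\preceq N^{-r/d}.$$
More precisely, there is an $f\in\mathcal B$, not depending on $X$, with $\|f\|_2\succeq N^{-r/d}$ and $E_N(f)\ge\|f\|_2/8$.

**Theorem 2.2.2** In the fixed case, let $\beta\ge1$ and $1\le N\le n^a$ for a fixed $a<1$. On $\mathcal E_n$ there is a single $T_0\subset X$ with $|T_0|\preceq N$ such that, for every $f\in L_2$,
$$\operatorname{dist}_{L_2}(f,V(1,T_0))\le E_N(f)+2\|f\|_2/n.$$

From now on $D=N^{1/d}$.

### 2.3 The resolution of a selected set of basis functions

**Proposition 2.3.1** With probability $1-O(n^{-2})$, the following holds for every $T\subset X$ and $t\in T$. There is an $\ell_t\in\Pi_{C|T|^{1/d}}$ that equals one at $t$, vanishes on the rest of $T$, and satisfies $\|\ell_t\|_\infty\le n^{C|T|^{1/d}}$.

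**Proof:** For $k\ge1$ choose $L=Ck^{1/d}$ so that $Z=\dim\Pi_L>k$. By (F1), $v(x)=Z^{-1/2}(\phi_j(x))_{\omega_j\le L}$ is a unit vector. For a finite set $U$, let $\operatorname{Vol}(U)$ be the volume of the parallelepiped spanned by the vectors $v(x)$, $x\in U$. It is the product of the distances of each vector from the span of its predecessors.

Take $k+1$ specified sample points. Given the predecessors of one of them, choose a unit vector $w$ orthogonal to their span. The next distance is at least $|w\cdot v(x)|$, and this element of $\Pi_L$ has supremum at least $Z^{-1/2}$. By (F3), its conditional moment of order $-\theta$ is at most $CZ^{\theta/2}\le C$ when $\theta=c/L$ with $c$ small. Hence $E\operatorname{Vol}^{-\theta}\le C^k$.

Put $\eta=n^{-4/\theta}$. Markov's inequality gives $\Pr(\operatorname{Vol}\le\eta^k)\le(Cn^{-4})^k$. Summing over at most $n^{k+1}$ tuples and over $k$, we find that with probability $1-O(n^{-2})$ every $(k+1)$-point subset has volume greater than $\eta^k$, for every $k$.

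Now let $|T|=k+1$ and start with $U=T$. As long as some $x\in U\setminus\{t\}$ has $v(x)$ at distance less than $\eta^2$ from the span of the other vectors of $U$, delete it. Each deletion multiplies the volume by more than $\eta^{-2}$. Volumes are at most one, so fewer than $k/2$ points are deleted.

For each surviving $x\ne t$ there is a vector $w_x$ with $|w_x|\le\eta^{-2}$ and $w_x\cdot v(x')=1\{x=x'\}$ for all $x'\in U$. Put
$$w=v(t)-\sum_{x\in U\setminus\{t\}}(v(t)\cdot v(x))\,w_x .$$
The function $w\cdot v(\cdot)\in\Pi_L$ equals one at $t$, vanishes at the other survivors, and is bounded by $1+k\eta^{-2}\le n^{Ck^{1/d}}$.

Repeat the construction with $t$ and the deleted points until none remain, and multiply the resulting functions. Both the degrees and the exponents of $n$ sum to at most $C\sum_{i\ge0}(k/2^i)^{1/d}\le Ck^{1/d}$. ■

Put $L_*=(n/\log^2n)^{1/d}$. Let $\mathcal E_n$ be the event that the conclusion of Proposition 2.3.1 holds, that every point of $\mathcal M$ is within $1/L_*$ of $X$, and that
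$$\|g\|_2\le C\|g\|_n\quad\text{for all } g\in\Pi_{L_*}. \tag{3}$$
The second condition has probability tending to one by a covering argument. So does the third, by (F1) and the matrix Chernoff bound, because $\dim\Pi_{L_*}=o(n/\log n)$; see Cohen, Davenport and Leviatan (2013). We work on $\mathcal E_n$ for the rest of Section 2.

The next result shows that all sparse expansions lie close to one linear space, however large their coefficients.

**Proposition 2.3.2** If $T\subset X$, $|T|\le N\le n$ and $u\in V(h,T)$, then
$$\|u-P_Lu\|_2\le\|u\|_2/n\quad\text{for }L\ge C\{D+h^{-1}(D\log(n/h))^{1/\beta}\}.$$

**Proof:** Write $u=\sum_tc_tR_h(\cdot,t)$. Then $c_t=\langle u,R_h^{-1}\ell_t\rangle$, so
$$|c_t|\le\|u\|_2\exp\{CD\log n+C(hD)^\beta\}.$$
Also $\|(I-P_L)R_h(\cdot,t)\|_2^2\le\tau_h(L)$. Sum over $t$ and use (1). ■

A small bandwidth therefore improves the resolution. Its cost is that smooth functions become expensive.

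**Proposition 2.3.3** For any $T\subset\mathcal M$ with $|T|\le N$ and any $u\in V(h,T)$,
$$\Big|\int u\Big|\le C(Nh^d)^{1/2}\|u\|_2 .$$

**Proof:** Let $Z=\dim\Pi_{1/h}$, and let $(g_i)$ be an orthonormal basis of the elements of $\Pi_{1/h}$ that vanish on $T$. Then $F=Z^{-1}\sum g_i^2\in\Pi_{2/h}$ vanishes on $T$, satisfies $0\le F\le1$, and has $\int(1-F)\le N/Z$. Thus $R_h^{-1}F$ is orthogonal to $u$, and
$$\|1-R_h^{-1}F\|_2=\|R_h^{-1}(1-F)\|_2\le C(N/Z)^{1/2}.\qquad ■$$

### 2.4 The cost of a local feature

Fix a constant $\mu\ge2$. For $1/h\le L\le n$ put
$$\Lambda=(hL)^\beta+\log n,\qquad \rho=\Lambda(\log n)^5/L .$$
We first show that, at frequencies near $L$, the operator $R_h^{-1}$ acts over distances of order $\rho$, and that so does $R_h$ when $\beta<1$.

By Ingham (1934) there is an even probability density $\kappa$ of range one with $\kappa(0)>0$ and
$$\kappa(x)\le C\exp\{-c|x|/\log^2(2+|x|)\}. \tag{4}$$
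A multiple of $\prod_{j\ge2}\operatorname{sinc}^2(cx/(j\log^2j))$ has these properties.

**Proposition 2.4.1** There are a function $W$ of range $\rho$ and functions $Q_\pm$ of range $2\rho$ such that, for $\omega\ge0$:

(a) $0\le W\le1$, and $1-W\le\epsilon_n$ on $[L/\mu,\mu L]$;

(b) $|m(h\omega)Q_-(\omega)-W(\omega)|\le\epsilon_n$ and $|Q_-(\omega)|\le e^{C\Lambda}$;

(c) if $\beta<1$, then $|Q_+(\omega)/m(h\omega)-W(\omega)|\le\epsilon_n$ and $\sum_j|Q_+(\omega_j)|\le CL^de^{-c(hL)^\beta}$.

**Proof:** Let $W$ be the convolution of $\rho\kappa(\rho\,\cdot)$ with the indicator of $\{L/(2\mu)\le|\omega|\le2\mu L\}$. Since $\log(\rho L)\le C\log n$, (4) gives (a). It also gives, outside $I=[L/(4\mu),4\mu L]$ and with $v=1+\omega/L$,
$$W(\omega)\le C\exp\{-c\Lambda(\log n)^3v/\log^2(2+v)\}. \tag{5}$$

Put $z=\cos(\pi\omega/(8\mu L))$. The interval $I$ corresponds to a fixed compact interval in $(-1,1)$. A fixed thin Bernstein ellipse around it corresponds to values of $\omega$ in the sector with $|\omega|\le CL$. There $|m(h\omega)^{\pm1}|\le e^{C\Lambda}$.

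By Bernstein's theorem on approximation of analytic functions (DeVore and Lorentz (1993)), there are polynomials $q_\pm$ in $z$ of degree $k=\lceil\Lambda\log n\rceil$ with
$$|q_\pm-m(h\omega)^{\pm1}|\le e^{-c\Lambda\log n}\quad\text{on }I.$$
Chebyshev's growth bound gives $|q_\pm|\le e^{C\Lambda\log n}$ for all real $\omega$. Set $Q_\pm=q_\pm W$. Their range is at most $\rho+\pi k/(8\mu L)\le2\rho$.

On $I$, the pointwise bounds in (b) and (c) follow from the approximation, and $|Q_+|\le Ce^{-c(hL)^\beta}$. Off $I$ they follow from (5). For (c) we use $1/m(h\omega)\le\exp(C\Lambda v^\beta)$ and $v^\beta\le Cv/\log^2(2+v)$, which requires $\beta<1$. Finally, (5) gives $|Q_+|\le Ce^{-\Lambda}v^{-d-1}$ off $I$, and summing with (F1) completes (c). ■

The next proof uses the principle, familiar from Madych and Nelson (1992), that a smooth function vanishing on a fine net is exponentially small.

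**Proposition 2.4.2** Let $1/h\le L\le n^{a'/d}$ for a fixed $a'<1$. There is a set $X_L\subset X$ with $|X_L|\preceq L^d$ and the following property. Suppose $\|\nu\|_2\le e^{C\Lambda}$ and $\nu$ is supported in a union of at most $K$ balls of radius $3\rho$. Then there are $T\subset X_L$ and $u\in V(h,T)$ with
$$|T|\preceq K(hL)^{\beta d},\qquad\|u-R_h\nu\|_\infty\le\epsilon_n,\qquad\|u\|_R\le\|\nu\|_2 .$$

**Proof:** Put $\Omega=L(\log n)^{2/\beta}$ and $k=\lceil\Lambda\log n\rceil$. Let $X_L$ be a maximal $1/(8\Omega)$-separated subset of $X$. Every point of $\mathcal M$ is within $1/(4\Omega)$ of it. Let $T$ consist of its points within $2\rho$ of the support of $\nu$. Then $|X_L|\le C\Omega^d$ and $|T|\le CK(\rho\Omega)^d$, as required.

Let $\|F\|_R\le1$ with $F=0$ on $T$, and let $z$ be in the support of $\nu$. There is a $w\in\Pi_\Omega$ with $w(z)=1$, $|w|\le1$, and $|w|\le2^{-k}$ outside the ball $B(z,Ck/\Omega)\subset B(z,\rho)$. To obtain it, take the $k$-th power of a normalized Fejér kernel of degree $\lfloor c\Omega/k\rfloor$. On the sphere the kernel is taken in the angle from $z$, and on the torus it is a product over coordinates.

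Put $G=wP_\Omega F\in\Pi_{2\Omega}$. By (1), $|G|\le\tau_h(\Omega)^{1/2}$ on $T$. By (F2), therefore, $|G|\le\tau_h(\Omega)^{1/2}+\|G\|_\infty/2$ on $B(z,\rho)$. Elsewhere $|G|\le Ch^{-d/2}2^{-k}$. Since $(h\Omega)^\beta\ge\frac12\Lambda\log n$ and $h\ge1/n$, we get
$$|F(z)|\le3\tau_h(\Omega)^{1/2}+Ch^{-d/2}2^{-k}\le e^{-c\Lambda\log n}.$$

Let $u$ be the projection of $R_h\nu$ on $V(h,T)$ in the norm $\|\cdot\|_R$. Then $\|u\|_R\le\|R_h\nu\|_R\le\|\nu\|_2$. Moreover $\|R_h\nu-u\|_R$ is the supremum of $\int\nu F$ over the functions $F$ just considered. Finish with $\|\cdot\|_\infty\le Ch^{-d/2}\|\cdot\|_R$. ■

**Proof of the upper bound in Theorem 2.2.1:** It suffices to take $D$ a power of two and to use $\preceq N$ centers, since we may then divide $N$ by a power of $\log n$. For $N$ below that power, $u=0$ will do. Let $h=1$ in the fixed case and $h=1/D$ in the tuned case. Decompose $f$ as in (F5), so that $\|f_L\|_2\le CL^{-\alpha}$.

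The sum of the levels $L\le D$ equals $R_h\nu$ with $\|\nu\|_2\le C\exp\{C(hD)^\beta\}$. Proposition 2.4.2 reproduces it with centers in $X_D$. We drop the levels $L>D^{r/\alpha}$, at a cost of $CD^{-r}$.

Consider a level $D<L\le D^{r/\alpha}$; there are none in the fixed case with $\beta\ge1$. By (2), $(hL)^\beta\le D$, so $K=(D/(hL)^\beta)^d\ge1$. Put $\theta=CL^{-s}(L^d/K)^{1/p}$ and $g=f_L1\{|f_L|>\theta\}$. By (F2), a $1/L$-separated subset of $\{|f_L|>\theta\}$ has at most $K$ points. Thus $g$ is supported in at most $K$ balls of radius $1/L$, and
$$\|f_L-g\|_2\le(\theta^{2-p}\|f_L\|_p^p)^{1/2}\le CL^{-\alpha}K^{-\delta}.$$
Put $\nu=Q_-(A)g$. By Proposition 2.4.1,
$$\|f_L-R_h\nu\|_2\le CL^{-\alpha}\big(D/(hL)^\beta\big)^{-d\delta}+\epsilon_n. \tag{6}$$
By (F4) and Proposition 2.4.2, $R_h\nu$ is reproduced with $\preceq K(hL)^{\beta d}=N$ centers.

The main term of (6) is a power of $L$, so it is bounded by its values at $L=D$ and $L=D^{1/\beta}/h$. These are of order $D^{-s}$ and $D^{-(1+1/\beta)\alpha}$ in the tuned case. They are of order $D^{-\beta\alpha-(1-\beta)s}$ and $D^{-\alpha/\beta}$ in the fixed case.

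Adding the $O(\log n)$ levels gives $u\in V(h,T)$ and a function $f^\circ$, not depending on $X$, with
$$|T|\preceq N,\quad \|f-f^\circ\|_2\preceq D^{-r},\quad\|u-f^\circ\|_\infty\le\epsilon_n,\quad \|u\|_R\le n^Ce^{C(hD^{r/\alpha})^\beta}. \tag{7}$$
This proves the upper bound. ■

**Proof of Theorem 2.2.2:** Take the smallest $L$ allowed by Proposition 2.3.2. Then $L\preceq D$ because $\beta\ge1$. Put $T_0=X_L$. If $u$ is the $L_2$ projection of $f$ on the best $N$-point subset, then $\|u\|_2\le\|f\|_2$ and $\|u-P_Lu\|_2\le\|f\|_2/n$. Apply Proposition 2.4.2 to $\nu=R_1^{-1}P_Lu/\|f\|_2$. ■

### 2.5 Functions that no selection can fit

Let $b_z$ be a smooth nonnegative radial bump of fixed shape, supported in $B(z,1/L)$, with $\|b_z\|_2=1$. Then $\|b_z\|_1\le CL^{-d/2}$ and $\|\nabla b_z\|_2\le CL$. We can therefore fix $\mu$ so that, for $L\ge\mu$,
$$\|P_{L/\mu}b_z\|_2\le1/4,\qquad\|(I-P_{\mu L})b_z\|_2\le1/4. \tag{8}$$
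By (F5), a sum of $K$ bumps with disjoint supports has Besov norm at most $CK^{1/p}L^\alpha$.

**Proof of the lower bound in Theorem 2.2.1:** We give three functions, each with $E_N(f)\ge\|f\|_2/8$. Dividing them by their Besov norms yields all the exponents in (2).

*(i) An oscillation.* This is the counting method of Maiorov (1999). A family of $Z$ real polynomials of degree at most $k$ in $q\le Z$ variables takes at most $(CkZ/q)^q$ sign vectors (Warren (1968), Pollack and Roy (1993)).

The $j$-th coefficient of $u=\sum c_tR_h(\cdot,t)$ has the sign of $\sum c_t\phi_j(t)$, whatever $h$ may be. For $\omega_j\le L$ this is a polynomial of degree $O(L)$ in $O(N)$ variables, namely the $c_t$ and the Euclidean coordinates of the centers. Here the torus is embedded in $\mathbb R^{2d}$.

Take $L=C(N\log N)^{1/d}$ and $Z=\dim\Pi_L$. For large $C$ there are fewer than $e^{Z/8}$ sign vectors. By Hoeffding's inequality, some $(\sigma_j)\in\{\pm1\}^Z$ differs from every one of them in at least $Z/4$ places. Then $f=Z^{-1/2}\sum\sigma_j\phi_j$ has norm one, has Besov norm at most $CL^s$, and is at distance at least $1/2$ from every $u$. This gives the exponent $s$, even for free centers.

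*(ii) One bump on a background.* Put $L_0=CD(D\log n)^{1/\beta}$ in the tuned case and $L_0=C\{D+(D\log n)^{1/\beta}\}$ in the fixed case. Take $L=\mu L_0$ and $f=1+b_z$.

Suppose $\|u-f\|_2\le1/4$. Then $\int u\ge3/4$ and $\|u\|_2\le9/4$, so Proposition 2.3.3 gives $h\ge c/D$. Proposition 2.3.2 now gives $\|(I-P_{L_0})u\|_2\le9/(4n)$. But $\|(I-P_{L_0})f\|_2\ge3/4$ by (8), a contradiction.

The Besov norm of $f$ is at most $CL^\alpha$. This gives the exponent $(1+1/\beta)\alpha$ in the tuned case and $\alpha\max\{1,1/\beta\}$ in the fixed case.

*(iii) Many bumps, for $h=1$ and $\beta<1$.* Here we must show that distant clusters of centers cannot help one another. Take $L=D(\log n)^{a_1}$, with the constant $a_1$ so large that
$$L^\beta\ge\log^2n,\qquad\rho\le1,\qquad D\rho\log n=o(\Lambda).$$
Choose a maximal set of points $z$ at mutual distances greater than $10\rho$. Their number is $K\asymp\rho^{-d}$. Let $f=\sum_zb_z$.

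Given $T$, call $z$ *good* if $B(z,5\rho)$ contains at most $2N/K\le C(D\rho)^d$ centers. At least half of the points are good. Let $u=\sum c_tR_1(\cdot,t)$. We claim that
$$|c_t|\le e^{o(\Lambda)}\|u\|_2\quad\text{if $z$ is good and }t\in T\cap B(z,3\rho). \tag{9}$$

Take $\ell_t$ from Proposition 2.3.1 for the set $T\cap B(z,5\rho)$. It lies in $\Pi_{CD\rho}$ and is bounded by $e^{o(\Lambda)}$. Let
$$\chi(x)=\sum_j\kappa(\rho\omega_j)\phi_j(x)\phi_j(t)\Big/\sum_j\kappa(\rho\omega_j).$$
The denominator is at least $\kappa(0)$. We have $\chi(t)=1$, and $\chi$ is supported in $B(t,\rho)$ by (F4). Thus $\chi\ell_t$ vanishes at *all* the other centers, and $c_t=\langle u,R_1^{-1}(\chi\ell_t)\rangle$.

Split $\chi$ into the frequency bands $[k-1,k)$. By (F1) and (4),
$$\|R_1^{-1}(\chi\ell_t)\|_2\le e^{o(\Lambda)}\sum_{k\ge1}k^{d/2}\exp\Big\{Ck^\beta-\frac{c\rho k}{\log^2(2+\rho k)}\Big\}.$$
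The terms with $k<L/\log n$ contribute at most $L^{d+1}\exp\{C\Lambda/(\log n)^\beta\}=e^{o(\Lambda)}$. For $k=vL/\log n$ with $v\ge1$, the exponent is at most
$$C\Lambda v^\beta-c\Lambda(\log n)^2v/\log^2(2+v),$$
so these terms sum to at most one. This proves (9).

For good $z$ put $F_z=Q_+(A)b_z$. It is supported in $B(z,3\rho)$. By Proposition 2.4.1(c), it is bounded by $e^{-c\Lambda}$ and $R_1^{-1}F_z\in L_2$. Let $w=\sum_{z\ \mathrm{good}}R_1^{-1}F_z$. By (9),
$$|\langle u,w\rangle|=\Big|\sum_{z\ \mathrm{good}}\sum_tc_tF_z(t)\Big|\le\epsilon_n\|u\|_2 .$$

On the other hand, $w$ is within $\epsilon_n\sqrt K$ in $L_2$ of $\sum_{z\ \mathrm{good}}W(A)b_z$. The function $W(A)b_z$ is orthogonal to every other bump by (F4), and $\langle b_z,W(A)b_z\rangle\ge3/4$ by (8). Hence $\langle f,w\rangle\ge K/3$ and $\|w\|_2\le2\sqrt K$.

Taking $u$ to be the projection of $f$ gives $\|f-u\|_2\ge\sqrt K/8=\|f\|_2/8$. After normalization, $f$ has $L_2$ norm at least $cK^{-\delta}L^{-\alpha}$, where $K\le CL^{(1-\beta)d}$. This gives the exponent $\alpha+(1-\beta)d\delta=\beta\alpha+(1-\beta)s$. ■

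## 3 Application to smoothing noisy data

Let $y_i=f(x_i)+e_i$, where the $e_i$ are i.i.d. $N(0,\sigma^2)$ and independent of $X$, with $\sigma>0$ known. Define a hybrid estimate $\hat f$ by minimizing
$$\|y-u\|_n^2+\lambda_h\|u\|_R^2+100\sigma^2|T|(\log n)/n,\qquad\lambda_h=n\tau_h(L_*), \tag{10}$$
over $T\subset X$ and $u\in V(h,T)$. In the tuned case we also minimize over the powers of two $h\in[1/n,1]$. The estimate does not use $s$ or $p$. As in HAS, the quadratic penalty serves to stabilize the fit.

**Theorem 3.1** Let $s\ge d/p$ and $\psi_n=n^{-2r/(2r+d)}$.

(a) The estimate (10), with selected set $\hat T$, satisfies
$$\sup_{f\in\mathcal B}E\big[(\|\hat f-f\|_2^2+\|\hat f-f\|_n^2+|\hat T|/n)1_{\mathcal E_n}\big]\preceq\psi_n .$$

(b) For each $n$ there is an $f\in\mathcal B$ such that, on $\mathcal E_n$, every permitted $h$, every $T\subset X$ and every $u\in V(h,T)$ satisfy $\|u-f\|_2^2+|T|/n\succeq\psi_n$.

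(c) For the same $f$, any data-dependent choice of $h$, $T$ and $u$ obeying
$$\|u\|_n^2\ge c\|y\|_n^2|T|/n \tag{11}$$
has $\max\{\|u-f\|_2^2,\|u-f\|_n^2\}\succeq\psi_n$ with probability tending to one.

Condition (11) holds with $c=1$ for any least squares fit whose score $RSS/(1-\mathrm{IDF}\,|T|/n)^2$ is no larger than that of the empty model, provided $\mathrm{IDF}\ge1$ and $\mathrm{IDF}\,|T|<n$. So (c) covers generalized cross-validation with any inflated degrees of freedom factor and any search over subsets and bandwidths that includes the empty model.

**Proof:** Take $N\asymp n\psi_n$. Since $\alpha\ge d/2$, we have $d/(2r+d)<\alpha/r$, and Theorem 2.2.1 applies.

(a) We use the standard argument for penalized model selection (Birgé and Massart (2001)). Condition on $X\in\mathcal E_n$, and let $(h,T,u)$ be as in (7). The ratio $L_*/D^{r/\alpha}$ exceeds a positive power of $n$, and $hD\ge1$. Thus (1) gives $\lambda_h\|u\|_R^2\le\epsilon_n$.

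For a candidate $(h',T')$, let $P'$ be the empirical projection on the span of $V(h',T')$ and $u$. The identity $Ee^{\chi_k^2/4}=2^{k/2}$ and a union bound give
$$E\max_{h',T'}\big(\|P'e\|_n^2-12\sigma^2(|T'|+1)(\log n)/n\big)_+\le C/n .$$
Compare (10) at $\hat f$ and at $u$. For the selected candidate,
$$2\langle e,\hat f-u\rangle_n\le4\|P'e\|_n^2+\tfrac12\|\hat f-f\|_n^2+\tfrac12\|u-f\|_n^2 .$$
It follows that the conditional expectation of $\|\hat f-f\|_n^2+|\hat T|/n$ is $\preceq\|f^\circ-f\|_n^2+N/n$. Averaging over $X$ bounds this by $\preceq\psi_n$, since $f^\circ$ is not random.

For the integrated loss, comparison with $u=0$ gives $\lambda_{\hat h}\|\hat f\|_R^2\le\|y\|_n^2$. By (1), $\|\hat f-P_{L_*}\hat f\|_\infty^2\le\|y\|_n^2/n$. Both $\|f-P_{L_*}f\|_2^2$ and $E\|f-P_{L_*}f\|_n^2$ are at most $CL_*^{-2\alpha}\preceq1/n$. Apply (3) to $P_{L_*}(\hat f-f)$.

(b) and (c) Take the function of Theorem 2.2.1, scaled down if necessary so that $\psi_n\preceq\|f\|_2^2\le\psi_n/\log n$. If $|T|\le N$, then $\|u-f\|_2\ge\|f\|_2/8$. If $|T|>N$, then (b) is immediate. In that case (c) follows from (11), because $\|y\|_n^2\to\sigma^2$ in probability and $\|f\|_n^2=o_P(\psi_n)$. ■

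Table 1 gives the rates for $p=1$ and $s=d$. On the circle this class contains a ball of functions of bounded variation, and so includes step functions. The minimax rate is $n^{-2/3}$ and the linear rate is $n^{-1/2}$.

| Kernel | $\beta$ | Fixed bandwidth | Tuned bandwidth |
|---|---|---|---|
| Gaussian | 2 | $n^{-1/2}$ | $n^{-3/5}$ |
| Poisson | 1 | $n^{-1/2}$ | $n^{-2/3}$ |
| $m(x)=\exp(-\sqrt x)$ | 1/2 | $n^{-3/5}$ | $n^{-2/3}$ |

Table 1: *The rate $\psi_n$ of Theorem 3.1 for $p=1$ and $s=d$, in any dimension.*

## 4 Gaussian basis functions with free centers

A large random sample comes close to every point of $\mathcal M$, so one might expect little gain from allowing centers off the data. For the Gaussian kernel the gain can be a power of $N$.

**Theorem 4.1** Let $\mathcal M$ be the torus, $d\ge2$ and $m(x)=\exp(-x^2/2)$. As $N\to\infty$,
$$\sup_{f\in\mathcal B}\ \inf_{0<h\le1}\ \inf_{T\subset\mathcal M,\ |T|\le N}\operatorname{dist}_{L_2}(f,V(h,T))=N^{-\min\{s,2\alpha\}/d+o(1)} .$$

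For $p=1$ and $s=d$, free centers thus give $N^{-1+o(1)}$. The best $N$ of $n=N^{100}$ random points give only $N^{-3/4+o(1)}$.

The upper bound rests on the following proposition, which is proved in the Appendix. Read on the Fourier side, it says that a whole grid of modulated Gaussians can be produced by hardly more real translates than the grid has points.

**Proposition 4.2** Let $d\ge2$ and $\varepsilon,a>0$. For all large integers $S$ and all $Y\ge1$, there are at most $S^{d+\varepsilon}$ points $t_l\in\mathbb R^d$ with the following property. For each $k\in\mathbb Z^d$ with $|k|_\infty\le S$, there are complex numbers $c_l$ such that
$$\Big|e^{-|\xi-k/Y|^2/2}-e^{-|\xi|^2/2}\sum_lc_le^{it_l\cdot\xi}\Big|\le S^{-a}(1+|\xi|)^{-d}\qquad(\xi\in\mathbb R^d).$$

**Proof of Theorem 4.1:** For the lower bound, the exponent $s$ was obtained in Section 2.5(i). The exponent $2\alpha$ comes from a weighted form of the classical Hankel rank bound for exponential sums. For $g$ with Fourier coefficients $\hat g$, define
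$$H_g(k,k')=\hat g(k+k')e^{-h^2|k-k'|^2/2},\qquad k,k'\in\mathbb Z^d .$$
For $g=R_h(\cdot,t)$ this equals $e^{-ik\cdot t-h^2|k|^2}e^{-ik'\cdot t-h^2|k'|^2}$. So $H_u$ has rank at most $N$ when $u$ has $N$ terms. Direct summation gives $\|H_g\|_{HS}^2\asymp h^{-d}\|g\|_2^2$, and Schur's test gives $\|H_g\|_{op}\le Ch^{-d}\|g\|_1$. By the Eckart–Young theorem,
$$\|u-b_z\|_2^2\ge c-CN(hL)^{-d}. \tag{12}$$

Fix a small $\eta>0$ and suppose $\|u-(\eta+b_z)\|_2\le\eta/2$. Proposition 2.3.3 gives $h\ge c_\eta/D$. With $L=C_\eta D^2$, (12) then contradicts $\|u-b_z\|_2\le3\eta/2$. Normalizing $\eta+b_z$ gives the lower bound $cD^{-2\alpha}$.

For the upper bound, fix a small $\varepsilon>0$, let $D$ be a power of two, and take $h=1/D$. Expand $f$ in periodized compactly supported orthonormal wavelets of class $C^q$, with $q$ large. The coefficients at scale $1/L$ have $\ell_p$ norm at most $CL^{-\alpha}$.

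Keep the $N$ scaling functions at scale $1/D$. For each dyadic $L$ with $D\le L\le D^2$, keep the $K=N/(hL)^d$ largest wavelet terms. The error at that level is at most $CL^{-\alpha}K^{-\delta}$, so the total error is at most $C(\log N)D^{-\min\{s,2\alpha\}}$. It therefore suffices to reproduce each retained function to within $N^{-a}$, for any prescribed $a$, using $(hL)^dN^{C\varepsilon}$ Gaussians.

In units of $h$, and up to translation and normalization, such a function is the periodization of $g(\lambda x)$, where $\lambda=hL\in[1,D]$ and $g\in C_c^q$. Put $Y=N^\varepsilon$ and $S=\lceil\lambda Y^2\rceil$. Expand $e^{|x|^2/2}g(\lambda x)$ in a Fourier series on $[-\pi Y,\pi Y]^d$. Its coefficients satisfy $|g_k|\le C(1+|k|/(\lambda Y))^{-q}$. Given any $a'$, for $q$ large enough we have on all of $\mathbb R^d$
$$\Big|g(\lambda x)-\sum_{|k|_\infty\le S}g_ke^{ik\cdot x/Y}e^{-|x|^2/2}\Big|\le CN^{-a'}e^{-|x|^2/4}.$$
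This error remains $O(N^{-a'})$ after periodization.

Apply Proposition 4.2 to the Fourier transform of the sum. Periodization samples that transform on $h\mathbb Z^d$, and $S\ge N^{2\varepsilon}$. Hence the further $L_2$ error can also be made smaller than any given power of $1/N$. The number of centers is at most $S^{d+\varepsilon}\le\lambda^dN^{C\varepsilon}$. Taking real parts makes the coefficients real. ■

## 5 Discussion

For a linear smoother, a very smooth kernel is a convenient way to avoid saturation. When basis functions are selected, smoothness also sets the price of each local feature, and (2) gives the effect of that price. Spline kernels have polynomial spectral decay and lie outside our class. They correspond formally to $\beta\to0$, where both the fixed and the tuned exponents tend to $s$, in agreement with DeVore and Ron (2010). This supports the use of spline kernels in HAS, and shows that their success need not carry over to smoother kernels.

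The results have some limits. We have not optimized the logarithmic factors or treated domains with boundary. The estimate (10) searches over all subsets, and we do not claim that forward stepwise selection attains its rates. The statistical lower bounds either charge for the number of basis functions or assume (11), so they do not exclude a heavily shrunken nonlinear fit with a very large number of terms. Finally, the free centers of Section 4 are extremely close together, and that construction is not meant as a numerical method.

## Appendix: Proof of Proposition 4.2

We construct a complex polynomial curve that starts at the origin and passes very near every point $k/Y$. It is modeled on the lacunary Peano curves of Salem and Zygmund (1945). We then expand the Gaussian in a Taylor series along the curve, and recover the Taylor coefficients from real centers. Constants may depend on the large integers $J$ and $q$ below. Dot products of complex vectors are bilinear.

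*The curve.* Let $b$ be the least odd integer with $b^J\ge2S+1$. Put $M=b^d$, $K=M\lceil b^{1/J}\rceil$ and $w=e^{2\pi i/M}$. Enumerate the integer vectors with $|v|_\infty<b/2$ as $v_0,\dots,v_{M-1}$. Let $\pi_q$ be a polynomial such that $\pi_q$ vanishes to order $q$ at $0$ and $1-\pi_q$ vanishes to order $q$ at $1$. Define
$$\ell_j(\zeta)=\frac1M\sum_{\nu=1}^M(\zeta w^{-j})^\nu,\qquad\varphi=\sum_{j=0}^{M-1}v_j\,\pi_q(\ell_j),\qquad\gamma(\zeta)=\frac1Y\sum_{l=0}^{J-1}b^{J-1-l}\varphi(\zeta^{K^l}).$$
Then $\gamma(0)=0$ and $\ell_j(w^{j'})=1\{j=j'\}$, and $\ell_j$ is $M$-Lipschitz on the unit disc.

Write $k=\sum_lb^{J-1-l}v_{j_l}$ and put $\zeta_k=\exp\{2\pi i\sum_lj_l/(MK^l)\}$. Since $M$ divides $K$, the point $\zeta_k^{K^l}$ is within $4\pi/K$ of $w^{j_l}$. Therefore, for $q$ large,
$$|\gamma(\zeta_k)-k/Y|\le Cb^JM(M/K)^q\le S^{-a-d-1}. \tag{13}$$

Write $\gamma=\sum_j\gamma_j\zeta^j$. The polynomial $\varphi$ has degree at most $CM$, and the norms of its coefficients sum to at most $CMb$. Because $d\ge2$, we have $b^2\le K$, and so
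$$\sum_j\sqrt j\,|\gamma_j|\le CM^{3/2}\sum_lb^{J-l}K^{l/2}\le CM^{3/2}K^{J/2}.$$
Hence there is an integer $Q\le CS^{d+(3d+1)/J}$ which exceeds both the degree of $\gamma$ and $(\sum_j\sqrt j\,|\gamma_j|)^2$.

*The Taylor expansion.* Let $H$ be a polynomial with $\operatorname{Re}H=\frac12|\operatorname{Im}\gamma|^2$ on the unit circle. Put
$$F_\xi(\zeta)=\exp\{-\tfrac12(\xi-\gamma(\zeta))\cdot(\xi-\gamma(\zeta))-H(\zeta)\}.$$
Then $|F_\xi|=\exp\{-\frac12|\xi-\operatorname{Re}\gamma|^2+U\}$, where $U=\frac12|\operatorname{Im}\gamma|^2-\operatorname{Re}H$. We have $2|\operatorname{Im}\gamma|^2=|\gamma|^2-\operatorname{Re}(\gamma\cdot\gamma)$, and the last term is harmonic. It follows that
$$U(\varrho e^{i\theta})=\frac14\sum_{j,j'}\operatorname{Re}\big(\gamma_j\cdot\bar\gamma_{j'}e^{i(j-j')\theta}\big)\big(\varrho^{j+j'}-\varrho^{|j-j'|}\big).$$

At $\varrho=1+1/Q$, the last factor is at most $C\min(j,j')/Q\le C\sqrt{jj'}/Q$. So $|U|\le C$ on that circle. Also $|\gamma|\le C\sqrt Q$ there, which gives $|F_\xi|\le CQ^d(1+|\xi|)^{-d}$.

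By Cauchy's estimates, the Taylor polynomial of $F_\xi$ of degree $Q'=\lceil Q\log^2S\rceil$ has error at most $S^{-a-1}(1+|\xi|)^{-d}$ on the unit circle. By (13), $|e^{H(\zeta_k)}|\le2$, and $e^{H(\zeta_k)}F_\xi(\zeta_k)$ is within $CS^{-a-1}(1+|\xi|)^{-d}$ of $e^{-|\xi-k/Y|^2/2}$.

Define polynomials $p_j$ by $e^{\xi\cdot\gamma(\zeta)}=\sum_jp_j(\xi)\zeta^j$. We have shown that each target function is within $CS^{-a-1}(1+|\xi|)^{-d}$ of a linear combination of the functions $e^{-|\xi|^2/2}p_j(\xi)$ with $0\le j\le Q'$.

*The real centers.* Let $Z=2Q'+1$. For small $\eta>0$ and $0\le l<Z$, put $z_l=\eta e^{2\pi il/Z}$ and $t_l=2\operatorname{Im}\gamma(z_l)\in\mathbb R^d$. Then
$$e^{it_l\cdot\xi}=e^{\xi\cdot\gamma(z_l)}e^{-\xi\cdot\overline{\gamma(z_l)}}=\sum_{\nu,\nu'\ge0}p_\nu(\xi)\overline{p_{\nu'}(-\xi)}\,z_l^\nu\bar z_l^{\nu'}.$$

Multiply by $z_l^{-j}$, where $j\le Q'$, and average over $l$. Only the terms with $\nu-\nu'\equiv j\pmod Z$ survive, and they carry the factor $\eta^{\nu+\nu'-j}$. Since $Z>2j$, this exponent is positive except at $(\nu,\nu')=(j,0)$. As $p_0=1$,
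$$Z^{-1}\sum_lz_l^{-j}e^{it_l\cdot\xi}=p_j(\xi)+O\big(\eta\,e^{2\sqrt Q|\xi|}\big).$$
After multiplication by $e^{-|\xi|^2/2}(1+|\xi|)^d$, the error tends to zero uniformly in $\xi$ as $\eta\to0$. There are finitely many targets, so one value of $\eta$ serves for all of them. Finally, $Z\le S^{d+\varepsilon}$ for large $S$ once $J>(3d+1)/\varepsilon$. ■
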